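# Semi-Supervised Learning with Laplacian Eigenvectors on Flat Tori: The Cost of a Fixed Ratio of Eigenvectors to Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian Eigenvector method fits $l$ labels by least squares with $p$ eigenvectors. We determine how unstable it is when unlabeled data is infinite, the data are uniform on a flat torus, and $p/l\to\alpha\in(0,1)$. On the circle, the smallest eigenvalue of the Gram matrix is $l^{-2/\theta+o(1)}$, where $\theta$ solves $\frac2\pi\int_0^\infty e^{-\theta t}\operatorname{sech}t\,dt=\alpha$. There the variance due to label noise is bounded in probability for $\alpha<4/\pi-1$ and diverges for larger $\alpha$. With exact labels, the worst-case error over targets of unit Dirichlet energy vanishes for $\alpha<(2\ln2)/\pi$ and diverges for larger $\alpha$. On tori of dimension $d\ge2$, the smallest eigenvalue is $\exp(-\Theta((\log l)^{1/d}))$ for every $\alpha\in(0,1)$.

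## 1 Introduction and Setup

Nadler, Srebro and Zhou [10] compared two semi-supervised learning (SSL) methods in the limit of infinite unlabeled data. They showed that Laplacian Regularization has a sensible limit in one dimension and degenerates in higher dimensions. They also observed that the Eigenvector method of Belkin and Niyogi [2] remains well posed, and they ran it with the recommended $p=l/5$ eigenvectors.

In this paper we ask how far this well-posedness can be strengthened to a stability guarantee. For uniform data on a flat torus we give lower bounds, valid for every fixed ratio $p/l<1$, together with matching upper bounds. The role of the dimension is opposite to its role for Laplacian Regularization. The instability is a power of $l$ when $d=1$, and smaller than every power when $d\ge2$.

Our setup is as follows. The labeled points $x_1,\dots,x_l$ and the $u$ unlabeled points are i.i.d. uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $y:\mathbb T^d\to\mathbb R$ is the target. As in [10], we first let $u\to\infty$, so that Laplacian eigenfunctions replace the graph eigenvectors. We study this limit problem as $l\to\infty$.

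We write $\|\cdot\|$ for the $L^2$ norm under the uniform probability measure. "With high probability" (w.h.p.) means with probability tending to one, and $Y=l^{a+o(1)}$ means that $\log Y/\log l\to a$ in probability. Constants $c,C>0$ may depend on fixed parameters but not on $l$.

## 2 SSL with Laplacian Eigenvectors

Let $\mathcal T_N$ be the space of real trigonometric polynomials with frequencies $\xi\in\mathbb Z^d$, $|\xi|\le N$. It is spanned by the first $p=\dim\mathcal T_N$ eigenfunctions. The estimator is

$$\hat y=\arg\min_{f\in\mathcal T_N}\sum_{i=1}^l(f(x_i)-y_i)^2,\qquad p/l\to\alpha\in(0,1).\tag{1}$$

It is almost surely unique. Let $\Gamma$ be the Gram matrix of the form $\frac1l\sum_if(x_i)^2$ in an orthonormal basis of $\mathcal T_N$. We measure stability by

$$\lambda=\lambda_{\min}(\Gamma),\qquad V=\frac{\operatorname{tr}\Gamma^{-1}}l=\int_{\mathbb T^d}\max\Big\{f(x)^2:f\in\mathcal T_N,\ \sum_if(x_i)^2\le1\Big\}dx.\tag{2}$$

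Given the points, $V$ is the mean squared error added by independent, centered label noise of unit variance. For $d=1$, exact labels $y_i=y(x_i)$ and an integer $m\ge1$, we also consider the worst-case error

$$\mathcal E_m=\sup\{\|\hat y-y\|:\ \|y^{(m)}\|\le1\}.$$

For $m=1$ the supremum is over the unit ball of the limiting Laplacian regularizer $J$ of [10].

**What is Known**

The matrix $\Gamma$ is well conditioned when $l\ge Cp\log p$ [1, 4], a condition that excludes every fixed ratio. The small-ball method [7] reaches $l\ge Cp$, but it needs a uniform small-ball constant, which localized trigonometric polynomials do not have.

The regime (1) has been studied through random Vandermonde matrices. Ryan and Debbah [14] computed the limiting moments of $\Gamma$, and Tucci and Whiting [16] bounded the smallest singular value in the square case. Nordio, Chiasserini and Viterbo [11] observed numerically that the noise amplification diverges above a ratio well below one. To our knowledge, neither this ratio nor the order of $\log\lambda$ for general $\alpha$ had been determined.

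**From the Maximum Norm to $\lambda$**

Put $\chi_M(x)=(\dim\mathcal T_M)^{-1}\sum_{|\xi|\le M}e^{2\pi i\xi\cdot x}$. Then $|\chi_M|\le\chi_M(0)=1$ and $\|\chi_M\|^2=1/\dim\mathcal T_M$. Also, by Cauchy–Schwarz,

$$\|f\|_\infty^2\le(\dim\mathcal T_M)\|f\|^2\qquad(f\in\mathcal T_M).\tag{3}$$

**Lemma 1.** *Fix $\epsilon>0$. If $\|F\|_\infty\le\Lambda\max_i|F(x_i)|$ for all $F\in\mathcal T_{(1+\epsilon)N}$, then $\lambda\ge c\Lambda^{-2}$.*

*Proof.* For $f\in\mathcal T_N$, take $F=f\chi_{\epsilon N}(\cdot-x)$. This gives $f(x)^2\le\Lambda^2\sum_if(x_i)^2\chi_{\epsilon N}(x_i-x)^2$. Integrate over $x$ and use $\dim\mathcal T_{\epsilon N}\ge cl$. $\square$

## 3 The Eigenvector Method in One Dimension

The function

$$A(\theta)=\frac2\pi\int_0^\infty\frac{e^{-\theta t}}{\cosh t}\,dt$$

decreases continuously from $1$ to $0$ on $[0,\infty)$. Let $\theta_\alpha$ be the solution of $A(\theta)=\alpha$. Expanding $1/\cosh t$ in exponentials gives $A(1)=(2\ln2)/\pi$ and $A(2)=4/\pi-1$.

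**Theorem 1.** *Let the data be uniform on the circle and let $p/l\to\alpha\in(0,1)$. For each fixed integer $m\ge1$,*

$$\lambda=l^{-2/\theta_\alpha+o(1)},\qquad \mathcal E_m=l^{-m+1/\theta_\alpha+o(1)},\qquad V=l^{\max(2/\theta_\alpha-1,\,0)+o(1)}.$$

*Moreover, $V$ is bounded in probability if $\alpha<4/\pi-1$.*

For the proof, take $N$ to be an integer and stretch the circle to $\mathbb R/2N\mathbb Z$. Functions in $\mathcal T_N$ then have exponential type at most $\pi$, and the labeled points have intensity $l/2N\to\rho:=1/\alpha$. Let $X\subset\mathbb R$ be their periodic lift. A binomial tail bound shows that w.h.p.

$$\text{every unit interval contains at most }\log l\text{ points of }X.\tag{4}$$

We use a principle from the theory of discrete orthogonal polynomials [12]: where a polynomial is large, it can be small at a sample point only by having a zero nearby. The cost of these zeros is measured by a Green's function.

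### 3.1 Two Inequalities for Green's Functions

Call $E\subset\mathbb R$ *admissible* if it is a finite union of nondegenerate closed intervals, $\mathbb R\setminus E$ is bounded, and $0\notin E$. Let $g(z,\zeta)$ be the Green's function of $\mathbb C\setminus E$, with singularity $-\log|z-\zeta|$ and extended by zero on $E$. Write $g(z)=g(z,0)$ and $\int g=\int_{\mathbb R}g(x)\,dx$. The standard potential theory used below can be found in [13].

Let $\mathcal B_b$ be the class of entire functions with $|f(z)|\le e^{\pi b|\operatorname{Im}z|}$. It contains every $f\in\mathcal T_{bN}$ with $\|f\|_\infty\le1$.

**Lemma 2.** *Let $E$ be admissible, let $f\in\mathcal B_b$ with $f(0)\ne0$, and let $\zeta_1,\dots,\zeta_k\notin E$ be distinct zeros of $f$. Then*

$$\sum_jg(\zeta_j)\le b\int g+\log\sup_E|f|-\log|f(0)|.$$

*Proof.* Put $P(z)=\int_{\mathbb R\setminus E}g(z,x)\,dx$. Since $g(z,x)\le C+\log_+(1/|z-x|)$, the function $P$ is bounded and tends to zero at $E$. The sum $P+\pi|\operatorname{Im}z|$ is harmonic off $E$, because the Laplacians of its terms are $-2\pi$ and $2\pi$ times length measure on $\mathbb R\setminus E$. Hence

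$$\log|f(z)|-\pi b|\operatorname{Im}z|-bP(z)+\sum_jg(z,\zeta_j)$$

is subharmonic and bounded above off $E$. Its upper limits on $E$ are at most $\log\sup_E|f|$. Apply the extended maximum principle at $z=0$. $\square$

The next lemma shows that a single symmetric gap is the extremal set. It is the source of the function $A$.

**Lemma 3.** *For every admissible $E$ and every $\theta>0$,*

$$\int(1-e^{-\theta g})\ge\theta A(\theta)\int g,$$

*with equality when $E=\mathbb R\setminus(-R,R)$.*

*Proof.* For $E=\mathbb R\setminus(-R,R)$ we have $g(x)=\operatorname{arcosh}(R/|x|)$ on the gap, so $\{g>t\}$ has length $2R/\cosh t$. Therefore

$$\int g=\pi R,\qquad\int(1-e^{-\theta g})=\pi R\,\theta A(\theta).\tag{5}$$

For general $E$ we use the comb map [6]. Let $\omega$ be the equilibrium measure of the compact set $K=\{0\}\cup\{-1/x:x\in E\}$. On the upper half-plane define

$$\Theta(z)=\int\operatorname{Log}(-1/z-t)\,d\omega(t)-\log\operatorname{cap}K.$$

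This function is holomorphic, with $\operatorname{Re}\Theta=g$ and $0<\operatorname{Im}\Theta<\pi$.

Let $\varphi$ be the odd function equal to $1-e^{-\theta t}$ for $t\ge0$. Let $H(t+iv)$ be the bounded harmonic function on the strip $0<v<\pi$ with boundary values $\varphi(t)$ on both sides. The Poisson formula for the strip reads $H(t+iv)=\mathbb E\,\varphi(t+T_v)$, where $T_v$ has density

$$\frac1\pi\,\frac{\sin v\cosh\tau}{\sinh^2\tau+\sin^2v}.$$

Thus $\sinh T_v$ is $\sin v$ times a standard Cauchy variable, and so $\mathbb Ee^{-\theta|T_v|}\ge\mathbb Ee^{-\theta|T_{\pi/2}|}=A(\theta)$. We have $H(iv)=0$ and, for $t\ge0$,

$$\partial_tH=\theta\,\mathbb Ee^{-\theta|t+T_v|}\ge\theta e^{-\theta t}A(\theta).$$

Also $\varphi(t+\tau)+\varphi(t-\tau)\le2\varphi(t)$ for $t,\tau\ge0$. This follows from concavity when $\tau\le t$ and from subadditivity when $\tau>t$. Since $T_v$ is symmetric, we obtain

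$$A(\theta)\,\varphi(g)\le H\circ\Theta\le\varphi(g)$$

on the upper half-plane.

The middle term is bounded and harmonic, so it is the Poisson integral of its boundary values. Evaluating at $iY$ gives

$$\pi YA(\theta)\,\varphi(g(iY))\le\int\varphi(g).$$

The positive harmonic function $g$ dominates the Poisson integral of its boundary values, so $\liminf_{Y\to\infty}\pi Yg(iY)\ge\int g$. Since $g(iY)\to0$ and $\varphi'(0)=\theta$, letting $Y\to\infty$ proves the lemma. $\square$

### 3.2 Large Amplification is Rare

For fixed $b>1$, define

$$S(x)=\sup\{s\ge0:\ \text{some }f\in\mathcal B_b\text{ has }|f(x)|\ge\tfrac12\text{ and }|f|\le e^{-s}\text{ on }X\}.$$

**Proposition 1.** *Let $\theta>0$ satisfy $\rho A(\theta)>b$. For all large $l$, all $x$ and all $0\le s\le\sqrt l$, we have $\Pr[S(x)>s]\le Ce^{-\theta s}$.*

*Proof.* We may assume that $x=0$ and that $s$ is large. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $l$ and $f$.

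Choose $\theta_1>\theta$ and $b_1>b$ with $\rho A(\theta_1)>b_1$. Let $r$ be the reciprocal of a large integer, and put $\kappa=(1-2r)/(1+2r)$. Let $q$ be the probability that a given interval of length $r-2r^2$ meets $X$. Since $q\to1-e^{-\rho(r-2r^2)}$, we can fix $r$ so small that for large $l$,

$$(q\kappa/r)A(\theta_1)\ge b_1.\tag{6}$$

*Localization.* Suppose $f\in\mathcal B_b$ has $|f(0)|\ge\frac12$ and $|f|\le e^{-s}$ on $X$. Multiply it by $\big(\frac{\sin(\epsilon z/k)}{\epsilon z/k}\big)^k$, where $k=\lceil s\rceil$ and $\epsilon=\pi(b_1-b)$, and call the product $f$ again. It lies in $\mathcal B_{b_1}$ and keeps both properties.

Let $h=\lceil\sqrt s\rceil$, and let $R$ be the least multiple of $h$ exceeding $ek/\epsilon$. Then $R\asymp s$, and $|f(x)|\le e^{-s}$ for real $|x|\ge R$.

On $|z|\le4R$ we have $|f(z)/f(0)|\le e^{O(s)}$. By Jensen's formula, $f$ has $O(s)$ zeros $\zeta$ with $|\zeta|\le2R$. By Landau's lemma [15, §3.9], $f'/f-\sum_\zeta(z-\zeta)^{-1}$ is $O(s/R)=O(1)$ on $|z|\le R$. Consider the function

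$$U(x)=\log|f(x)|+\sum_\zeta\log_+\frac{r^2}{|x-\zeta|},\qquad|x|\le R,$$

extended by continuity at the zeros. It equals $\sum_\zeta\log\max(|x-\zeta|,r^2)$ plus an $O(1)$-Lipschitz function. Its total variation is therefore $O(s\log s)$.

*Marking blocks.* Cut $[-R,R]$ into closed blocks of length $h$, and mark each block as follows:

- *rough*, if $U$ oscillates on it by more than $s^{3/4}$;
- *low*, if it is not rough and $U\le-s$ somewhere on it;
- *high*, otherwise.

The rough blocks have total length $O(s^{3/4}\log s)$. Let $E$ be the union of the low blocks and $\{|x|\ge R\}$. Then $|f|\le e^{-s+s^{3/4}}$ on $E$. In particular $0\notin E$, so $E$ is admissible.

*Locating zeros.* Remove a unit interval from both ends of every high block, and cut the rest into cells $I$ of length $r$. These cells cover $\mathbb R\setminus E$ except for a set of length $o(s)$. Let $g_I=\max_Ig$. Let $\eta_I$ be the indicator that $X$ meets $I$ at distance at least $r^2$ from its endpoints.

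At a point of $X$ in a high block we have $U>-s\ge\log|f|$, so $f$ has a zero at distance less than $r^2$. Each cell with $\eta_I=1$ therefore has its own zero $\zeta_I$, whose real part is interior to $I$. The function $g$ is positive and harmonic in the unit disc around each point of $I$, since its pole $0$ is a block endpoint. Harnack's inequality gives $g(\zeta_I)\ge\kappa g_I$. By Lemma 2,

$$\kappa\sum_Ig_I\eta_I\le b_1\int g-s+s^{3/4}+\log2.\tag{7}$$

*The probability of (7).* Fix a deterministic marking with $0\notin E$ and with the above bound on the length of the rough blocks. This fixes $g$ and the cells. Since $R<N$, the cells are disjoint on the circle, and the $\eta_I$ are negatively associated Bernoulli($q$) variables [5]. Using concavity, then Lemma 3 and (6), we get

$$\begin{aligned}\log\mathbb E\,e^{-\theta_1\kappa\sum g_I\eta_I}&\le-q\sum_I(1-e^{-\theta_1\kappa g_I})\\&\le-\frac{q\kappa}r\int(1-e^{-\theta_1g})+o(s)\\&\le-\theta_1b_1\int g+o(s).\end{aligned}$$

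By Markov's inequality, (7) has probability at most $e^{-\theta_1s+o(s)}$, uniformly over these markings. There are at most $3^{2R/h}=e^{o(s)}$ of them, so a union bound completes the proof. $\square$

### 3.3 A Target That Attains the Bound

**Proposition 2.** *Fix $\epsilon>0$. W.h.p. there is a point $x_0$ with the following property. Whenever real weights $w_i$ satisfy $\sum_iw_if(x_i)=f(x_0)$ for all $f\in\mathcal T_N$, there are a smooth real function $y$ on the circle and a point $x'$ such that*

$$\Big|\sum_iw_iy(x_i)\Big|\ge l^{1/\theta_\alpha-\epsilon},\qquad|y^{(m)}(x)|\le\frac{C_m}{1+\operatorname{dist}(x,x')}\quad\text{for all }m\ge0.$$

*Proof.* We may assume $\epsilon<1/\theta_\alpha$.

*Finding a sparse window.* For a window of radius $R$, translated to be centered at $0$, put

$$Z=\pi R-\sum_{x\in X,\ |x|<R}\operatorname{arcosh}(R/|x|).$$

Call the window *clear* if no point of $X$ is within distance one of $\pm R$. Deleting points preserves clearness and can only increase $Z$. For any $\rho'>\rho$, the sample can be coupled to lie inside a Poisson process of intensity $\rho'$ w.h.p. It therefore suffices to find a clear window with large $Z$ for that process.

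By (5),

$$\log\mathbb Ee^{tZ}=\pi Rt\,(1-\rho'A(t)).$$

This vanishes at the value $\theta'$ with $A(\theta')=1/\rho'$. Under the probability measure with density $e^{\theta'Z}$, the variable $Z$ has variance $O(R)$ and mean $\mu R$, where $\mu=-\pi\theta'\rho'A'(\theta')>0$. Chebyshev's inequality then gives, for fixed $\delta>0$ and large $R$,

$$\Pr[Z\ge(\mu-\delta)R]\ge\tfrac12e^{-\theta'(\mu+\delta)R}.$$

Requiring the window to be clear costs at most a factor $e^{-4\rho'}$, because conditioning on clearness only deletes points.

Choose $R$ by $\theta'(\mu+\delta)R=(1-\delta)\log l$. There are at least $cl/\log l$ disjoint windows, and each succeeds independently with probability at least $cl^{\delta-1}$. Taking $\rho'$ close to $\rho$ and then $\delta$ small, we obtain w.h.p. a clear window with

$$Z\ge(1/\theta_\alpha-\epsilon/2)\log l,\qquad R\asymp\log l.$$

Let $x_0=0$ be its center. Almost surely the labeled points are distinct and differ from $x_0$.

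*Finding the target.* Put $k(z)=\frac\pi{2N}\cot\frac{\pi z}{2N}$ and

$$G(z)=k(z)-\sum_iw_ik(z-x_i).$$

The poles of $G$ are real and simple, and its residue at $0$ is $1$. For $\operatorname{Im}z>0$,

$$k(z-x)=-\frac{i\pi}{2N}\Big(1+2\sum_{j\ge1}e^{i\pi j(z-x)/N}\Big).$$

The terms with $j\le N$ cancel in $G$. Using conjugation for the lower half-plane, we see that $G(z)e^{\pi|\operatorname{Im}z|}$ is bounded on $|\operatorname{Im}z|\ge1$.

Let $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge R\}$, and let $Q(z)=\sqrt{R^2-z^2}$ be the branch with positive real part. Then $\beta=z/(R+Q)$ maps $\Omega$ conformally onto the unit disc. The function

$$\Phi(z)=G(z)\,e^{\pi Q(z)}\,\beta(z)\prod_{x\in X,\ |x|<R}\frac{\beta(z)-\beta(x)}{1-\beta(x)\beta(z)}$$

is holomorphic in $\Omega$, and $|\Phi(0)|=e^Z/2R$.

Let $\Omega_1=\mathbb C\setminus\{|\operatorname{Re}z|\ge R,\ |\operatorname{Im}z|\le1\}$. For $z=t+iv$, the identity $|R^2-z^2|^2=(R^2-t^2-v^2)^2+4R^2v^2$ gives

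$$(\operatorname{Re}Q)^2\le(R^2-t^2)_++v^2+R|v|.$$

So $\operatorname{Re}Q\le R+|v|$ everywhere, and $\operatorname{Re}Q\le\sqrt{R+1}$ on $\partial\Omega_1$. Because the window is clear, $\Phi$ is bounded and continuous on $\overline{\Omega_1}$. The maximum principle for bounded functions yields $z\in\partial\Omega_1$ with

$$|G(z)|\ge\frac{e^{Z-\pi\sqrt{R+1}}}{4R}\ge l^{1/\theta_\alpha-\epsilon/2-o(1)}.$$

At this point $k(z)=O(1)$, so $|\sum_iw_ik(z-x_i)|$ is equally large.

Take $y(x)=k(z-x)$ and $x'=\operatorname{Re}z$. If $|\operatorname{Im}z|<1$, then $x'=\pm R$. In that case multiply $y$ by a fixed smooth cutoff that vanishes within distance $\frac12$ of $x'$ and equals one beyond distance $1$. This changes no label, since the window is clear.

The derivative bounds follow from Cauchy's estimates and the bound $|k(\zeta)|\le C/\operatorname{dist}(\zeta,2N\mathbb Z)$ for $|\operatorname{Im}\zeta|\le2$. Finally, replace $y$ by its real or imaginary part. $\square$

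### 3.4 Proof of Theorem 1

Derivatives are taken on the stretched circle, so that $\mathcal E_m=(2N)^{-m}\sup_y\|\hat y-y\|/\|y^{(m)}\|$.

*The method is at least this unstable.* The value $\hat y(x_0)$ is linear in the labels and exact on $\mathcal T_N$, so Proposition 2 applies. For the resulting target, (3) gives

$$\|\hat y\|\ge p^{-1/2}l^{1/\theta_\alpha-\epsilon},\qquad\text{while}\qquad\|y\|+\|y^{(m)}\|\le Cp^{-1/2}.$$

This proves the lower bound on $\mathcal E_m$. By (4),

$$\sum_i\hat y(x_i)^2\le\sum_iy(x_i)^2\le C\log l,$$

so $\lambda\le Cl^{-2/\theta_\alpha+2\epsilon}\log l$. Finally, $V\ge1/(l\lambda)$, and $V\ge p/l$ because $\operatorname{tr}\Gamma=p$.

*It is no more unstable.* Fix $0<\theta<\theta_\alpha$ and $1<b<\min(2,\rho A(\theta))$. Let $j$ range over the $16N$ points of a grid with spacing $\frac18$. If $F\in\mathcal T_{bN}$ and $j$ is the grid point nearest to a maximizer of $|F|$, then Bernstein's inequality gives $|F(j)|\ge\frac12\|F\|_\infty$. Hence

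$$\|F\|_\infty\le e^{S(j)}\max_i|F(x_i)|.\tag{8}$$

By Proposition 1, w.h.p. every $S(j)$ is at most $s_*=\theta^{-1}\log(l\log l)$. Lemma 1 then gives $\lambda\ge l^{-2/\theta-o(1)}$.

For $\mathcal E_m$, let $\Pi y$ be the $L^2$ projection of $y$ on $\mathcal T_N$, and put $\Delta=y-\Pi y$. By Parseval's identity, both $\|\Delta\|$ and $\|\Delta'\|$ are at most $\|y^{(m)}\|$. On a unit interval, $\sup\Delta^2\le2\int(\Delta^2+\Delta'^2)$. With (4) this yields

$$\|\hat y-\Pi y\|^2\le\frac1{\lambda l}\sum_i\Delta(x_i)^2\le\frac{C\log l}\lambda\|y^{(m)}\|^2.$$

So $\mathcal E_m\le l^{-m+1/\theta+o(1)}$.

For $V$, write $|\cdot|$ for distance on the circle. Let $f\in\mathcal T_N$ be nonzero with $\max_i|f(x_i)|\le1$, and fix $x$. Choose $x^*$ to maximize $|f(t)|/(1+|t-x|)$. Then

$$|f(t)|\le|f(x^*)|(1+|t-x^*|)\qquad\text{for all }t.$$

The kernel $\chi=\chi_{(b-1)N/2}$ satisfies $|\chi(t)|\le C/(1+|t|)$. So the modulus of $F=f\chi^2(\cdot-x^*)$ attains its maximum within a bounded distance of $x^*$. By (8), $|f(x^*)|\le e^{S(j)}$ for some $j$ with $|j-x^*|\le C$. It follows that

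$$f(x)^2\le\frac{f(x^*)^2}{(1+|x^*-x|)^2}\le C\sum_j\frac{e^{2S(j)}}{(1+|j-x|)^2}.$$

By (2), $V\le CN^{-1}\sum_je^{2S(j)}$. Proposition 1 gives

$$\mathbb E\,e^{2\min(S(j),s_*)}\le1+C\int_0^{s_*}e^{(2-\theta)s}ds.$$

This is $O(1)$ if $\theta>2$, and at most $l^{2/\theta-1+o(1)}$ otherwise. Markov's inequality gives the corresponding bounds on $V$.

When $\alpha<4/\pi-1$ we may take $\theta>2$, so $V$ is bounded in probability. Letting $\theta\uparrow\theta_\alpha$ and $\epsilon\downarrow0$ proves the three exponents. $\square$

### 3.5 Numerical Values and Probabilistic Interpretation

One might attribute the instability to the largest gap between labeled points. That gap has length about $\alpha\log l$, and inserting it into $Z$ gives only the exponent $\pi\alpha/2$:

| $\alpha$ | $1/5$ | $4/\pi-1\approx0.273$ | $(2\ln2)/\pi\approx0.441$ |
|---|---|---|---|
| True exponent $1/\theta_\alpha$ | $0.34$ | $1/2$ | $1$ |
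| Largest-gap exponent $\pi\alpha/2$ | $0.31$ | $0.43$ | $0.69$ |

The change of measure in Proposition 2 explains the difference. Under it the window still contains labeled points, but their intensity is thinned by the factor $e^{-\theta'\operatorname{arcosh}(R/|x|)}$, which vanishes only at the center.

The rule $p=l/5$ lies below both thresholds, yet it has a polynomial cost: $\mathcal E_1$ decays with exponent about $0.66$. The one-dimensional limit of Laplacian Regularization is linear interpolation [10]. By Wirtinger's inequality, its worst-case error on the same class is at most the largest gap on the unit circle, which is $O(\log l/l)$ w.h.p.

## 4 The Eigenvector Method in Higher Dimensions

In higher dimensions $\lambda$ still tends to zero, but more slowly than any power of $l$. This holds however close the fixed ratio $\alpha$ is to one.

**Theorem 2.** *Let the data be uniform on $\mathbb T^d$, $d\ge2$, and let $p/l\to\alpha\in(0,1)$. There are $c,C>0$, depending only on $d$ and $\alpha$, such that w.h.p.*

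$$e^{-C(\log l)^{1/d}}\le\lambda\le e^{-c(\log l)^{1/d}}.$$

We first prove a weak sampling inequality that fails with very small probability. It combines an integrality argument for determinants, in the spirit of Lück [8], with a small-ball argument as in [7].

**Lemma 4.** *Fix $\gamma,\eta>0$ and let $D=\dim\mathcal T_M$. For large $M$, a sample of at least $(1+\gamma)D$ i.i.d. uniform points $z_i\in\mathbb T^d$ satisfies, with probability at least $1-e^{-cM^d}$,*

$$\|F\|_\infty\le e^{3\eta M}\max_i|F(z_i)|\qquad\text{for all }F\in\mathcal T_M.$$

*Proof.* Put $\tau=e^{-\eta M}$.

*The first $D$ points control most directions.* Let $W\subset\mathcal T_M$ be spanned by the right singular vectors of $F\mapsto(F(z_i))_{i\le D}$ with singular value below $\tau$. The singular values are those of the matrix $(e^{2\pi i\xi\cdot z_i})$, and each is at most $D$.

The determinant of this matrix is a nonzero Laurent polynomial with integer coefficients. Its logarithmic Mahler measure is therefore nonnegative [9], so

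$$0\le\mathbb E\log|\det|\le D\log D-\eta M\,\mathbb E\dim W.$$

Thus $\mathbb E\dim W=o(D)$. Moving one point is a rank-one perturbation and changes $\dim W$ by at most one. By the bounded differences inequality, for each fixed $\delta>0$ and large $M$,

$$\Pr[\dim W>\delta D]\le e^{-\delta^2D/2}.$$

*A small-ball bound.* Let $F\in\mathcal T_M$ have $|F(x)|=\|F\|_\infty=1$. For a unit vector $\nu$, put $G(t)=F(x+t\nu)$. This function has exponential type at most $2\pi M$ and is bounded by one on $\mathbb R$. Hence

$$\log|G(z)|\le2\pi M|\operatorname{Im}z|+\frac1\pi\int\frac{|\operatorname{Im}z|}{|z-t|^2}\log|G(t)|\,dt.$$

Average this over $|z|=h$. Subharmonicity and $\log|G(t)|\le0$ give

$$0\le2\pi Mh+\frac ch\int_{-h}^h\log|G(t)|\,dt.$$

For a small constant $h=h(\eta)<\frac12$, it follows that $|G|\ge\tau$ on at least half of $[-h,h]$. Now integrate over $\nu$. For every nonzero $F\in\mathcal T_M$, one of the sets $\{\pm F\ge\tau\|F\|_\infty\}$ has measure at least a constant $a=a(\eta,d)>0$.

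*The next $n=\lfloor\gamma D\rfloor$ points control $W$.* Condition on the first $D$ points, with $\dim W\le\delta D$. The sets $\{F\ge1\}$, $F\in W$, have VC dimension at most $2\delta D$. By the $\epsilon$-net bound [3], the probability that the next $n$ points miss one of these sets of measure at least $a$ is at most

$$2\Big(\frac{en}{\delta D}\Big)^{2\delta D}2^{-an/2}.$$

This is at most $e^{-cD}$ if $\delta$ is small. Outside this event, $\tau\|F\|_\infty\le\max_i|F(z_i)|$ for all $F\in W$.

Finally, let $\max_i|F(z_i)|\le1$, and write $F=F_1+F_2$ with $F_1\perp W$ and $F_2\in W$. Then $\|F_1\|\le\sqrt D/\tau$, so $\|F_1\|_\infty\le D/\tau$ by (3). Consequently $\tau\|F_2\|_\infty\le1+D/\tau$, and $\|F\|_\infty\le3D/\tau^2\le e^{3\eta M}$. $\square$

*Proof of Theorem 2.* Fix $\epsilon\in(0,1]$ with $(1+2\epsilon)^d\alpha<1$. For an integer $L$ with $N/L\asymp(\log l)^{1/d}$, set

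$$k=\Big\lfloor\frac{\epsilon N}{\sqrt d\,L}\Big\rfloor,\qquad\psi(t)=\prod_{a=1}^d\Big(\frac{\sin2eLt_a}{2eLt_a}\Big)^k\quad(t\in\mathbb R^d).$$

Then $k\asymp(\log l)^{1/d}$ and $|\psi|\le\psi(0)=1$. The Fourier transform of $\psi$ is supported in $|\xi|\le\epsilon N$. On the cube $Q_j=(j+[-\frac12,\frac12]^d)/L$, $j\in\mathbb Z^d$, each factor with $j_a\ne0$ has modulus at most $(e(2|j_a|-1))^{-k}$. Hence

$$\sum_{j\ne0}\sup_{Q_j}|\psi|\le Ce^{-k}.\tag{9}$$

*Upper bound.* Take $L=\lceil(2l/\log l)^{1/d}\rceil$ and tile the torus by $L^d$ cubes. Each is empty with probability at least $l^{-1/2-o(1)}$. By negative association and a binomial tail bound, w.h.p. some cube is empty and none holds more than $C\log l$ points.

Let $z$ be the center of an empty cube, and let $f\in\mathcal T_N$ be the $\mathbb Z^d$-periodization of $\psi(\cdot-z)$. By (9), $f(z)\ge\frac12$ and $\sum_i|f(x_i)|\le Ce^{-k}\log l$. Now (3) gives $\lambda\le Ce^{-2k}\log^2l$.

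*Lower bound.* Take $L=\lfloor N/(K(\log l)^{1/d})\rfloor$, with $K$ a large constant, and put $M=(1+2\epsilon)N/L$. The ratio of $\dim\mathcal T_M$ to the expected number of points in a cube $z+Q_0$ tends to $(1+2\epsilon)^d\alpha<1$. So for some fixed $\gamma>0$, the cube holds at least $(1+\gamma)\dim\mathcal T_M$ points, except with probability $e^{-cM^d}$.

Given their number, the rescaled points $L(x_i-z)$ in this cube are i.i.d. uniform on $\mathbb T^d$. Apply Lemma 4 to them, with $\eta$ so small that $3\eta M\le k/2$. The constants $\gamma$, $\eta$ and $c$ do not depend on $K$. For large $K$, the conclusion therefore holds w.h.p. for all $z$ in a grid of $O(l)$ points. By Bernstein's inequality, we can choose the grid so that every $f\in\mathcal T_{(1+\epsilon)N}$ has $|f(z)|\ge\frac12\|f\|_\infty$ at some grid point $z$.

For such $f$ and $z$, define

$$F(t)=\sum_{j\in\mathbb Z^d}f\Big(z+\frac{t+j}L\Big)\,\psi\Big(\frac{t+j}L\Big).$$

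By Poisson summation, $F\in\mathcal T_M$. On $[-\frac12,\frac12]^d$, the terms with $j\ne0$ contribute at most $Ce^{-k}\|f\|_\infty$, by (9). Lemma 4 thus gives

$$(\tfrac12-Ce^{-k})\|f\|_\infty\le|F(0)|\le e^{k/2}\Big(\max_i|f(x_i)|+Ce^{-k}\|f\|_\infty\Big).$$

For large $l$ this implies $\|f\|_\infty\le4e^{k/2}\max_i|f(x_i)|$. Lemma 1 completes the proof. $\square$

Always $V\le p/(l\lambda)$, and with exact labels $\|\hat y-y\|\le(1+\lambda^{-1/2})\inf_{f\in\mathcal T_N}\|y-f\|_\infty$. So for $d\ge2$, both label noise and uniform approximation error are amplified by at most $l^{o(1)}$.

## 5 Discussion

Our results show that the well-posedness noted in [10] cannot be strengthened to uniformly bounded conditioning at any fixed ratio $p/l\in(0,1)$, even for uniform data on a torus. On the circle the loss is an explicit power of $l$, and it produces thresholds far below the interpolation point $p=l$.

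Reweighting or subsampling the labeled points does not remove this loss. Proposition 2 covers all weights that reproduce $\mathcal T_N$. So the lower bound on $\mathcal E_m$ holds for every linear estimator that takes values in $\mathcal T_N$ and is exact on it. By the Gauss–Markov theorem, so does the lower bound on $V$. Within this class, the only remedy is to use fewer eigenvectors, and $p\le cl/\log l$ suffices [4].

Several questions remain. The supremum in $\mathcal E_m$ is taken after the sample is drawn, and a fixed noiseless target may tolerate a larger ratio. Our lower bounds concern squared error and come from a short window, so they do not imply a large classification error. We have also not treated boundedness exactly at the two critical ratios, domains with boundary, non-uniform densities, or a finite unlabeled sample.
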